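# Federated ROC and PR Curves without Smoothness or Class Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Receiver operating characteristic (ROC) and precision-recall (PR) curves must often be computed from private labeled scores held by many clients. Xu and Cormode approximate both curves with $O(Q)$ words per client, using secure aggregation and distributed differential privacy. Their Area Error bounds require Lipschitz score distributions, and their PR bound deteriorates when positives are rare. We remove both restrictions. For every dataset of finite-precision scores, a constant-round protocol with $O(Q)$ words per client and pure differential privacy has expected Area Error $O(1/Q)$ for both curves, plus a privacy term that is optimal up to logarithmic factors. We also determine when interaction is needed. If the ratio of positives to negatives is $r\le1$, the best PR discretization error is $1/(rQ)$ with one round of aggregation and $1/Q$ with two or more, again up to logarithmic factors.

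## 1 Introduction

The data needed to evaluate a classifier is often held by parties who cannot pool it. Secure aggregation lets a server learn sums over these parties, which is enough for metrics such as accuracy. ROC and PR curves are harder to obtain, because they depend on the joint order of all the scores.

Xu and Cormode [1] estimate both curves from noisy histograms with $O(Q)$ equal-width bins. They measure quality by the Area Error (AE), the area between the true and estimated curves. For $n^+$ positive and $n^-$ negative examples, their main result (Theorem AE-DDP) is the bound

$$\tilde O\Big(\frac1Q+\frac1{\varepsilon n^+}+\frac1{\varepsilon n^-}\Big).$$

It assumes that both class distribution functions are $O(1)$-Lipschitz. They observe that real classifiers violate this assumption, and ask whether it can be weakened. For the PR curve, their first term is $(\log Q)/Q$ when $r=n^+/n^-\ge0.1$, and $\tilde O(1/(rQ))$ when $r$ is small. Small $r$ is the case in which PR curves are most useful.

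We show that no distributional assumption is needed. For arbitrary $h$-bit scores and any class ratio, seven rounds of aggregation and $O(Q)$ words per client give

$$\begin{aligned}
\mathbb E\,\mathrm{AE}_{\rm ROC}&=O\Big(\frac1Q+\frac{h+\log^{3/2}Q}{\varepsilon n^+}+\frac{\log^{3/2}Q}{\varepsilon n^-}\Big),\\
\mathbb E\,\mathrm{AE}_{\rm PR}&=O\Big(\frac1Q+\frac{(h+\log^{3/2}Q)\log Q}{\varepsilon n^+}\Big).
\end{aligned}\tag{1}$$

A word is long enough to hold a score or a count. The term $1/Q$ hides no logarithm, Lipschitz constant or class ratio. Under the hypothesis of [1] one can take $h=O(\log Q)$, and then $h$ disappears from (1).

The main step is to choose the bins privately. Estimating counts at all $h$ levels of a binary tree would multiply the communication by a power of $h$. We instead use tables with a constant number of bits per entry, which record whether a random sample has hit a node. Each entry is unreliable, but the errors can be corrected along paths of the tree.

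**Contributions.**

1. We prove (1), which answers the question of [1] and removes both $1/r$ and $\log Q$ from the PR discretization error (Theorem 1).
2. We give distribution-free bounds for one and two rounds (Theorem 2).
3. We prove lower bounds that match up to logarithmic factors for every number of rounds (Theorem 3). In particular, no one-round protocol achieves (1).

The table lists the discretization terms for $r\le1$. In our results, logarithmic factors and $\tilde O$ include powers of $h$, the logarithm of the domain size.

| Result | Scores | Rounds | ROC | PR |
|---|---|---|---|---|
| Xu and Cormode [1] | $O(1)$-Lipschitz | 1 | $O(1/Q)$ | $\tilde O(1/(rQ))$ |
| Theorems 2 and 3 | arbitrary | 1 | $\tilde\Theta(1/Q)$ | $\tilde\Theta(\min\{1,1/(rQ)\})$ |
| Theorems 2 and 3 | arbitrary | 2 | $\tilde\Theta(1/Q)$ | $\tilde\Theta(1/Q)$ |
| Theorem 1 | arbitrary | 7 | $O(1/Q)$ | $O(1/Q)$ |

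**Outline.** Sections 2 and 3 cover earlier work and the model. Section 4 gives the protocol and Section 5 bounds its error. Section 6 proves the lower bounds. Section 7 treats extensions and limitations, and Section 8 concludes.

## 2 Related Work

The closest work is [1], whose problem and error measure we adopt. Bell et al. [2] estimate the area under the ROC curve privately. Cormode and Markov [3] do so with equi-depth histograms, and bound the error by counting positive-negative pairs that share a bin. Our Lemma 1 extends that argument to whole curves. Barczewski, Mawass and Ramon [4] bound the error of private distribution functions at fixed thresholds, which does not control the curves between those thresholds.

With a trusted curator, private partitions [5] and private quantiles [6] have rank error additive in $h/\varepsilon$. Keller et al. [7] obtain comparable accuracy by secure computation between two servers. Our protocol uses only sums. Dyadic CountSketch [8, 9] and its private version [10] also use only sums, but their size is $\tilde O(h^{3/2})$ times the number of quantiles. The one-round protocol in Theorem 2 uses that sketch, together with the median-of-three variance bound of Larsen, Pagh and Tětek [11].

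Several other ingredients are known. Hierarchical histograms are standard [12]. Sampling has been used to make federated tries and histograms private [13, 14], and noisy sketches over small groups appear in [15]. Hashing each level of a tree into tests comes from group testing [16, 17], where Price, Scarlett and Tan [18] handle noise by looking ahead along paths. Our path statistic is Page's cumulative sum [19]. The one-round lower bound follows the pattern of augmented indexing [20].

## 3 Preliminaries

### 3.1 The ROC and PR Curves

Scores belong to an ordered set of $2^h$ values, such as floating-point numbers. List the values from highest to lowest, and give the $k$th value the *slot* $[(k-1)2^{-h},k2^{-h})$. Treat each example as a unit mass spread uniformly over its slot. Let $A(x)$ and $B(x)$ be the positive and negative mass in $[0,x]$, and write $A(I)$ and $B(I)$ for the masses of an interval $I$. We assume that $n^+=A(1)$ and $n^-=B(1)$ are at least $1$.

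A *count function* is a continuous nondecreasing function on $[0,1]$ that is zero at $0$ and positive at $1$. For any pair $(A,B)$ of count functions, put $T=A/A(1)$ and $F=B/B(1)$. The **ROC curve** and **PR curve** of the pair are

$$R(f)=T(F^{-1}(f)),\qquad P(t)=\phi\big(tA(1),B(T^{-1}(t))\big),\qquad \phi(a,b)=\frac a{a+b}.$$

Here $T^{-1}(t)=\min\{x:T(x)\ge t\}$, and likewise for $F$. At slot boundaries, $A$ and $B$ count true and false positives. Inside a slot, the formulas give the usual interpolation of tied scores [21, 22].

### 3.2 Secure Aggregation and Differential Privacy

In a round of **secure aggregation** [23], the server broadcasts a message and each of $m$ clients submits an element of a finite abelian group. The server learns only the sum. As in [1], all parties follow the protocol. Hash functions are fully random and public. Our privacy guarantees hold for every fixed choice of them.

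A protocol satisfies **$\varepsilon$-distributed differential privacy** ($\varepsilon$-DDP) if adding or removing one example changes the probability of any event in the server's entire view by a factor of at most $e^\varepsilon$. Privacy parameters add under adaptive composition.

Fix an integer $Q\ge2$ and let $H=h+2\lceil\log_2Q\rceil$. All masses that we aggregate are multiples of $2^{-H}$. Let $\mathrm{Lap}(b)$ be the distribution on this grid with probabilities proportional to $e^{-|z|/b}$. It is symmetric, has variance at most $2b^2$, and exceeds $ub$ in absolute value with probability at most $2e^{-u}$. Clients can generate it as a sum of independent shares [24]. Adding it to each coordinate of a vector with $\ell_1$ sensitivity $s$ gives $(s/b)$-DDP.

A **word** has $O(h+\log(QN)+\log(1+1/\varepsilon))$ bits, where $N$ is a public bound on the number of examples. With word-sized counters, the probability of any overflow is at most $1/Q$. Modular reduction preserves privacy and adds at most $1/Q$ to the expected errors, so we ignore it below.

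## 4 Federated ROC and PR Curves

The protocol alternates between choosing a partition of $[0,1]$ into intervals, called *cells*, and counting the examples in those cells. For a partition $\Pi$, let $\Pi(y)$ be the cell containing $y$. Let $A_\Pi$ agree with $A$ at cell endpoints and be linear on each cell, and define $B_\Pi$ likewise. Put

$$\varepsilon_0=\varepsilon/5,\qquad \gamma=2^{-14},\qquad p_*=\frac{\gamma^2\varepsilon_0}{2H},\qquad M=1+\frac{QH}\gamma .$$

### 4.1 Curve Approximation via Histograms

Consider a binary tree of intervals with root $[0,1]$, and suppose that we have an estimate of $A(v)$ for every node $v$. We *reconstruct* a count function $\hat A$ as follows.

Set $\hat A(0)=0$, and let $\hat A(1)$ be the larger of $1$ and the root estimate. Visit the internal nodes from the top down. If a node $[x_0,x_1]$ splits at $x$, then $[0,x]$ is the union of its left child and the left siblings of it and its ancestors. Let $\tilde A(x)$ be the sum of their estimates, and set

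$$\hat A(x)=\operatorname{median}\{\hat A(x_0),\tilde A(x),\hat A(x_1)\}.$$

Finally, interpolate linearly within each leaf.

The one-round procedure **Histogram**$(\Pi)$ arranges the cells as the leaves of a tree of depth $L=\lceil\log_2|\Pi|\rceil$. It aggregates $A(v)$ and $B(v)$ at every node, with independent $\mathrm{Lap}((L+1)/\varepsilon_0)$ noise. It then reconstructs $\hat A$ and $\hat B$.

### 4.2 Partition Estimation via Occupancy Tables

Let $p:[0,1]\to(0,p_*]$ be a public, piecewise constant *rate*, and define a measure by $d\mu=p\,dA$.

An *occupancy table* is a vector over $\mathbb Z_{1/\gamma}$. It is specified by a public map $\pi$ from $[0,1]$ to its entries and a noise level $\eta\in(0,1]$. To *touch* an entry is to add a fresh uniform group element to it. Clients touch entries in two ways.

- For each positive example, its client draws a Poisson process of intensity $2^hp(x)$ on the example's slot. It touches $\pi(x)$ for every sampled point $x$.
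- Each client touches each entry a further $\mathrm{Poisson}(\eta/m)$ times.

An entry of the aggregated table is *lit* if it is nonzero. The sampled points together form a Poisson process with intensity measure $\mu$. Given $\pi$, the entries are therefore independent, and entry $j$ is touched with probability $1-e^{-\eta-\mu(\pi^{-1}(j))}$. A touched entry is uniform, so it is lit with probability $1-\gamma$. Every table uses fresh randomness.

The procedure **Partition**$(p)$ works on the tree of dyadic intervals of depth at most $H$. It has two rounds.

**Search round.** For each depth $1,\dots,H$, aggregate a table with $Q/\gamma^2$ entries and $\eta=\gamma^2$. Its map $\pi$ hashes the node of that depth containing $x$ to a random entry. If a table has more than $Q/\gamma$ lit entries, the server resets it to zero. A node is called lit if its entry is then lit.

The root has *deficit* $0$. A child of a node with deficit $d$ has deficit $\max\{d-1,0\}$ if it is lit, and $d+1$ otherwise. Starting from the root, the server examines the children of every examined node whose deficit is at most $d_0=\lceil\log_2(QH)\rceil$. The *skeleton* $\mathcal S$ consists of the examined nodes of deficit $0$ and their ancestors.

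**Thinning round.** The midpoints of the non-leaf nodes in $\mathcal S$ divide $[0,1]$ into at most $|\mathcal S|+1$ *pieces*. Each piece is a node outside $\mathcal S$ or a leaf of depth $H$. Aggregate a table with one entry per piece and $\eta=1/H$. Return the partition that cuts at both ends of every lit piece.

If $|\mathcal S|>5M$, or if more than $12Q/\gamma$ pieces are lit, the procedure *aborts* and returns the one-cell partition. It therefore always returns $O(Q)$ cells.

### 4.3 The Full Protocol

Precision is most sensitive at low recall. We partition once to learn rough ranks, and then again with a higher rate near the top of the ranking.

**Algorithm 1.**

1. Aggregate $n^+$ with $\mathrm{Lap}(1/\varepsilon_0)$ noise and add $\ln(2Q)/\varepsilon_0$. Let $\bar n$ be the larger of the result and $1$.
2. Let $\Pi_1=\text{Partition}(p_1)$, where $p_1=\min\{p_*,Q/\bar n\}$.
3. Obtain $\hat A_1$ from $\text{Histogram}(\Pi_1)$. With $L$ the depth of its tree, put $\zeta=(L+1)^2\ln(8|\Pi_1|Q)/\varepsilon_0$. On a cell with right endpoint $x_1$, let $\bar A$ equal $\hat A_1(x_1)+\zeta$, clipped to $[\bar n/Q^2,\bar n]$.
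4. Let $\Pi_2=\text{Partition}(p_2)$, where $p_2(x)=\min\{p_*,\,Q/(2\sqrt{\bar n\bar A(x)})\}$.
5. Obtain $(\hat A,\hat B)$ from $\text{Histogram}(\Pi_2)$, and output its ROC and PR curves.

**Privacy Guarantee.** The law of a table is determined by its set of touched entries. Adding an example raises the Poisson parameter $u_j\ge\eta$ of entry $j$ by some $\lambda_j\ge0$, where $\sum_j\lambda_j\le p_*$. The probability that $j$ is untouched is multiplied by $e^{-\lambda_j}$. By concavity, the probability that it is touched is multiplied by

$$1\le\frac{1-e^{-u_j-\lambda_j}}{1-e^{-u_j}}\le1+\frac{\lambda_j}{u_j}\le e^{\lambda_j/\eta}.$$

A table is thus $(p_*/\eta)$-DDP, and Partition costs at most $Hp_*/\gamma^2+Hp_*\le\varepsilon_0$. The vector aggregated by Histogram has sensitivity at most $L+1$. Each of the five steps is therefore $\varepsilon_0$-DDP, and Algorithm 1 is $\varepsilon$-DDP.

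**Data Heterogeneity.** The law of every aggregate depends only on the pooled dataset. The allocation of examples to clients does not affect the output distribution.

**Communication Cost.** Each round of Partition uses $O(QH)$ bits per client, and Histogram uses $O(Q)$ counters. In the worst case, a client submits $O(Q)$ words over seven rounds. A skeleton can be encoded with two bits per node, so the broadcasts also take $O(Q)$ words, apart from the public randomness.

## 5 Analysis of Area Error

We first bound the errors caused by binning and by noisy counts. We then analyze Partition and combine the results.

**Shorthand Notation.** For a pair $(A,B)$ of count functions, write $n=A(1)$. For $0\le a\le n$ and $b\ge0$, let $\kappa(a,b)=a/(a+b)^2$ if $a\ge n/Q$, and let $\kappa(a,b)=0$ otherwise. Thus $\kappa=|\partial\phi/\partial b|$ at recalls of at least $1/Q$. We have

$$\kappa(a,b)\le\min\Big\{\frac Qn,\frac1b,\frac n{b^2}\Big\},\qquad \kappa(a,b)\sqrt{a/n}\le\min\Big\{\frac1{\sqrt{nb}},\frac n{b^2}\Big\}.$$

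Integrating over $b$ gives

$$\int_0^\infty\sup_a\kappa(a,b)\,db\le2+\ln Q,\qquad \int_0^\infty\sup_a\big(\kappa(a,b)\sqrt{a/n}\big)\,db\le3.\tag{2}$$

These integrals converge at infinity, which is why the number of negatives will not enter the PR bound.

### 5.1 Area Error Definition

**Definition 1 (AE, from [1]).** The Area Errors of estimated curves $\hat R$ and $\hat P$ are

$$\mathrm{AE}_{\rm ROC}=\int_0^1|R(f)-\hat R(f)|\,df,\qquad \mathrm{AE}_{\rm PR}=\int_0^1|P(t)-\hat P(t)|\,dt .$$

Both obey the triangle inequality. They are at most $1$ for curves with values in $[0,1]$, so an event of probability $O(1/Q)$ contributes $O(1/Q)$ to their expectations.

### 5.2 Bounding Area Error Using Exact Counts

**Lemma 1 (Binning).** Let $(A,B)$ be count functions, let $p>0$ be a function, and let $\Pi$ be a random partition. Suppose that $U,V\ge0$ and that, for all $x$ and $y$,

$$\mathbb E\int_{\Pi(y)}p\,dA\le c\qquad\text{and}\qquad \frac1{p(x)}\le U\sqrt{A(x)/n}+V .$$

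Then the errors between the curves of $(A,B)$ and $(A_\Pi,B_\Pi)$ satisfy

$$\mathbb E\,\mathrm{AE}_{\rm ROC}\le c\,\frac{U+V}n,\qquad \mathbb E\,\mathrm{AE}_{\rm PR}\le\frac1Q+c\,\frac{3U+(2+\ln Q)V}n .$$

*Proof.* For every $y$ and every fixed function $g\ge0$,

$$\mathbb E\int_{\Pi(y)}g\,dA\le c\,\sup_x\frac{g(x)}{p(x)}.\tag{3}$$

Suppose that $f$ is interior to the range of $F$ on a cell $I$. Both ROC values at $f$ lie in the range of $T$ on $I$, so they differ by at most $A(I)/n$. Hence $\mathrm{AE}_{\rm ROC}\le\frac1n\int A(\Pi(y))\,dF(y)$. Now apply (3) with $g=1$.

Suppose next that $a\ge n/Q$ is interior to the range of $A$ on $I$. At recall $a/n$, both pairs have false positive counts in the range of $B$ on $I$. Their precisions thus differ by at most $\int_I\kappa(a,B(y))\,dB(y)$. Recalls below $1/Q$ contribute at most $1/Q$, so

$$\mathrm{AE}_{\rm PR}\le\frac1Q+\frac1n\int_0^1\int_{\Pi(y)}\kappa(A(x),B(y))\,dA(x)\,dB(y).$$

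Apply (3) to the inner integral, substitute $b=B(y)$, and use (2). ∎

### 5.3 Bounding Area Error Using Approximate Counts

**Lemma 2 (Reconstruction).** Consider a tree of depth $L$ whose leaves form a partition $\Pi$, and suppose that $A(1)\ge1$. Assume that the errors of the node estimates have mean zero and variance at most $\sigma^2$, and are independent across depths. Then, for every $x$,

$$\mathbb E|\hat A(x)-A_\Pi(x)|\le(1+3\sqrt L)\,\sigma .$$

Moreover, $\sup_x|\hat A(x)-A_\Pi(x)|$ is at most $L+1$ times the largest absolute node error.

*Proof.* At a split point $x$ of $[x_0,x_1]$, the value $A(x)$ is the median of $A(x_0),A(x),A(x_1)$. The median is $1$-Lipschitz in the maximum norm. By induction, the error on a leaf is at most the maximum of the root error and the errors of $\tilde A$ at the split points of its ancestors.

Fix a leaf, and let $e_i$ be the error at the left child of its ancestor of depth $i$. Let $c_i=1$ if the path turns right at that ancestor, and $c_i=0$ otherwise. The error of $\tilde A$ at depth $k$ is $e_k+\sum_{i<k}c_ie_i$, which proves the second claim.

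Doob's $L^2$ inequality gives $\mathbb E\max_k|\sum_{i<k}c_ie_i|\le2\sigma\sqrt L$. Also $\mathbb E\max_k|e_k|\le(\sum_k\mathbb Ee_k^2)^{1/2}\le\sigma\sqrt L$. The root contributes at most $\sigma$. ∎

The next lemma needs only such pointwise expectations, so we avoid a union bound over thresholds.

**Lemma 3 (Stability).** Let $(A,B)$ be count functions, and let $\hat A$ and $\hat B$ be independent random count functions. Suppose that $\mathbb E|\hat A(x)-A(x)|\le e^+$ and $\mathbb E|\hat B(x)-B(x)|\le e^-$ for all $x$. Then

$$\mathbb E\,\mathrm{AE}_{\rm ROC}\le\frac{2e^+}{A(1)}+\frac{2e^-}{B(1)},\qquad \mathbb E\,\mathrm{AE}_{\rm PR}\le\frac1Q+\frac{(5+2\ln Q)e^++e^-\ln Q}{A(1)} .$$

*Proof.* Write $\hat n=\hat A(1)$. The identity $n(\hat T-T)=\hat T(n-\hat n)+\hat A-A$ gives $\mathbb E|\hat T(x)-T(x)|\le2e^+/n$. Similarly, $\mathbb E|\hat F(x)-F(x)|\le2e^-/B(1)$.

For the ROC curve, replacing $T$ by $\hat T$ costs $\int|T-\hat T|\,dF$. Since $F^{-1}(f)\le x$ exactly when $f\le F(x)$, Fubini's theorem shows that then replacing $F$ by $\hat F$ costs

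$$\int_0^1\big|\hat T(F^{-1}(f))-\hat T(\hat F^{-1}(f))\big|\,df=\int|F-\hat F|\,d\hat T .$$

Take expectations and use independence.

For the PR curve, discard recalls below $1/Q$. We make three successive replacements in $\phi(tn,B(T^{-1}(t)))$.

1. Replace $T$ by $\hat T$. By the same use of Fubini's theorem, this costs at most $\int|T(x)-\hat T(x)|\sup_a\kappa(a,B(x))\,dB(x)$. By (2), its expectation is at most $2e^+(2+\ln Q)/n$.
2. Replace $B$ by $\hat B$. The point $\hat T^{-1}(t)$ is independent of $\hat B$, and $|\partial\phi/\partial b|\le1/(tn)$. The expected cost is at most $\int_{1/Q}^1e^-/(tn)\,dt=e^-\ln Q/n$.
3. Replace $n$ by $\hat n$. For every $b\ge0$,
$$|\phi(tn,b)-\phi(t\hat n,b)|=\frac{bt\,|n-\hat n|}{(tn+b)(t\hat n+b)}\le\frac{|n-\hat n|}n ,$$
so the expected cost is at most $e^+/n$.

Adding these costs proves the claim. ∎

### 5.4 Accuracy of the Private Partition

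Call a rate $p$ *admissible* if $\mu([0,1])\le Q$ and $p\le Q^2/n^+$ everywhere. Since $A$ is linear on slots, every dyadic leaf then has $\mu$-mass at most $1$.

**Lemma 4 (Partition).** If $p$ is admissible and $\Pi=\text{Partition}(p)$, then $\mathbb E\,\mu(\Pi(y))=O(1)$ for every $y$, with an absolute constant.

*Proof.* We use two consequences of the definition of deficit.

- **(a)** If a downward path of non-root nodes ends at deficit $0$, then at least half of its nodes are lit.
- **(b)** If a node has deficit $d>0$, consider the path to it that starts just after its last ancestor of deficit $0$. This path has exactly $d$ more unlit nodes than lit nodes.

*Step 1: aborting has probability at most $2/Q$.* Call a non-root node *light* if its $\mu$-mass is at most $\gamma$. At most $M$ nodes are not light. The light nodes therefore form at most $2M$ disjoint complete subtrees.

Fix a depth, and call a node *hit* if it contains a point sampled for that depth's table. Light nodes are hit independently, each with probability at most $\gamma$. Condition on the sample, the hash values of the hit nodes, and the table. The remaining hash values are still independent and uniform. After the possible reset, at most a $\gamma$ fraction of the entries are lit. So the nodes that were not hit are lit independently, each with conditional probability at most $\gamma$.

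We can therefore couple the table with independent coins of bias $\gamma$, independent of the hits, so that every lit light node is hit or has a successful coin. Call a light node *marked* if it is hit or its coin succeeds. Marks have probability at most $2\gamma$, and they are independent within and across depths.

Let $u$ be the root of a maximal light subtree. Let $Y_u$ be the total length, in nodes, of the downward paths from $u$ on which at least half of the nodes are marked. By (a), $|\mathcal S|\le M+\sum_uY_u$.

There are at most $2^{j-1}$ paths of length $j$ from $u$. Each qualifies with probability at most $2^j(2\gamma)^{j/2}\le16^{-j}$. Minkowski's inequality gives

$$(\mathbb EY_u^2)^{1/2}\le\sum_{j\ge1}j\,2^{j-1}4^{-j}=1 .$$

The $Y_u$ are independent, so their sum has mean and variance at most $2M$. Chebyshev's inequality gives $\Pr[|\mathcal S|>5M]\le1/(2M)\le1/Q$.

Given a skeleton of size at most $5M$, the number of lit pieces is a sum of independent indicators. Its mean is at most $Q+(5M+1)/H\le6Q/\gamma$. By Chebyshev's inequality, it exceeds $12Q/\gamma$ with probability at most $1/Q$.

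Aborting thus contributes at most $2$ to $\mathbb E\,\mu(\Pi(y))$. For the rest of the proof, we analyze the procedure without its abort rules.

*Step 2: every node $v$ with $\mu(v)>0$ satisfies*

$$\Pr[v\notin\mathcal S]=O(\mu(v)^{-5}).\tag{4}$$

This is trivial if $\mu(v)<1/\gamma$. Otherwise, let $k\ge0$ be the largest integer with $\mu(v)\ge2^k/\gamma$. From $v$, move $k$ times to a child of largest mass, reaching a node $w$. Every node on the path from the root to $w$ has mass at least $1/\gamma>1$, so the descent does not meet a leaf.

A non-root node on this path is unlit only if it is not hit, its touched entry is zero, or its table is reset. A table has at most $2Q$ touched entries in expectation, so Markov's inequality bounds the reset probability by $2\gamma$. The node is thus unlit with probability at most $e^{-1/\gamma}+\gamma+2\gamma\le4\gamma$, independently across depths. A given stretch of $j$ nodes has an unlit majority with probability at most

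$$2^j(4\gamma)^{j/2}=32^{-j}.$$

If $v\notin\mathcal S$, then either some deficit on the path exceeds $d_0$, or all $k+1$ nodes from $v$ to $w$ have positive deficit. By (b), the probability of this is at most

$$H\sum_{j>d_0}32^{-j}+\sum_{j>k}32^{-j}\le2\cdot32^{-k}.$$

The last inequality uses $2^{d_0}\ge QH\ge2^kH$. Since $2^k>\gamma\mu(v)/2$, this proves (4).

*Step 3: intervals of large mass are cut.* Fix an interval $J$ with $z=\mu(J)>1$. Call a node *large* if $\mu(v\cap J)>\sqrt z$. The inclusion-minimal large nodes are disjoint, so there are at most $\sqrt z$ of them. Since $\mathcal S$ is closed under ancestors, (4) shows that it contains every large node except with probability $O(\sqrt z\cdot z^{-5/2})=O(z^{-2})$.

Condition on such a skeleton. Every piece is outside $\mathcal S$ or is a leaf, so every piece $v$ has $\mu(v\cap J)\le\sqrt z<z$. No piece contains $J$. Hence any lit piece with $\mu(v\cap J)>0$ creates a cut in the interior of $J$.

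The pieces are lit independently, with probabilities at least

$$(1-\gamma)(1-e^{-\mu(v)})\ge\tfrac14\min\{1,\mu(v)\}\ge\frac{\mu(v\cap J)}{4\sqrt z}.$$

The conditional probability that $J$ is uncut is therefore at most $e^{-\sqrt z/4}$.

It follows that two points separated by mass $z\ge0$ share a cell with probability $O((1+z)^{-2})$. The measure $\mu$ has no atoms, so integrating on both sides of $y$ gives

$$\mathbb E\,\mu(\Pi(y))=\int\Pr[x\in\Pi(y)]\,d\mu(x)=O\Big(\int_0^\infty\frac{dz}{(1+z)^2}\Big)=O(1).\qquad∎$$

**Remark.** The search does not need to scan the whole tree. A light path of length $j>d_0$ that ends at deficit at most $d_0$ has at least $(j-d_0)/2$ lit nodes. This has probability at most $2^j(2\gamma)^{(j-d_0)/2}$. Summing over paths shows that, for an admissible rate, the server examines $O(M4^{d_0})=O((QH)^3)$ nodes in expectation.

### 5.5 Error Analysis with Security and Privacy

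**Theorem 1 (Distribution-free AE-DDP).** For every $\varepsilon>0$ and integer $Q\ge2$, Algorithm 1 is $\varepsilon$-DDP and uses seven rounds and $O(Q)$ words per client. On every dataset of $h$-bit scores containing both classes,

$$\begin{aligned}
\mathbb E\,\mathrm{AE}_{\rm ROC}&=O\Big(\frac1Q+\frac{h+\log^{3/2}Q}{\varepsilon n^+}+\frac{\log^{3/2}Q}{\varepsilon n^-}\Big),\\
\mathbb E\,\mathrm{AE}_{\rm PR}&=O\Big(\frac1Q+\frac{(h+\log^{3/2}Q)\log Q}{\varepsilon n^+}\Big).
\end{aligned}$$

The implied constants are absolute.

*Proof.* Section 4.3 established privacy and communication. Write $n=n^+$ and $\Delta=n/Q+H/\varepsilon$. We may assume that $n\ge2\ln(2Q)/\varepsilon_0$, since both bounds are otherwise trivial. Then $n\le\bar n\le2n$ except with probability $1/Q$. Condition on such a value of $\bar n$.

*The first partition.* The rate $p_1$ is admissible, and $1/p_1=O(\Delta)$. By Lemma 4,

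$$\mathbb E\max_{I\in\Pi_1}A(I)^2\le\mathbb E\int A(\Pi_1(y))\,dA(y)=O(n\Delta)=O(Q\Delta^2).$$

Define

$$\rho=\frac1n\Big(\max_{I\in\Pi_1}A(I)+2\zeta+\frac{2n}{Q^2}\Big).$$

Since $\zeta=O(\log^3Q/\varepsilon)$, we have $\mathbb E\rho=O(\sqrt Q\,\Delta/n)$. Using $\sqrt u\le1+u$ gives

$$\mathbb E\,\frac{\sqrt\rho\,\log Q}Q\le\frac{1+\log^2Q\cdot\mathbb E\rho}Q=O(\Delta/n).\tag{5}$$

*The rough ranks.* Step 3 uses fewer than $4|\Pi_1|$ noise variables. Except with probability $1/Q$, all have absolute value at most $\zeta/(L+1)$. On that event, Lemma 2 bounds the error of $\hat A_1$ at cell endpoints by $\zeta$. Hence, for all $x$,

$$A(x)\le\bar A(x)\le A(x)+\rho n.\tag{6}$$

*The second partition.* Condition on any outcome of Steps 1–3 that satisfies (6). The rate $p_2$ is admissible, because $p_2\le Q^2/(2\bar n)$ and

$$\int p_2\,dA\le\frac Q{2\sqrt n}\int_0^n\frac{da}{\sqrt a}=Q .$$

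By (6) and $\bar n\le2n$, we also have $1/p_2(x)\le U\sqrt{A(x)/n}+V$, where

$$U=\frac{3n}Q,\qquad V=\frac1{p_*}+\frac{3n\sqrt\rho}Q .$$

Apply Lemmas 4 and 1, and then average using (5). The expected errors between $(A,B)$ and $(A_{\Pi_2},B_{\Pi_2})$ are

$$O\Big(\frac1Q+\frac H{\varepsilon n}\Big)\ \text{ for ROC},\qquad O\Big(\frac1Q+\frac{H\log Q}{\varepsilon n}\Big)\ \text{ for PR}.$$

*The final histogram.* Given $\Pi_2$, the functions $\hat A$ and $\hat B$ are independent. Lemma 2 applies with $L=O(\log Q)$ and $\sigma=O(\log Q/\varepsilon)$. So Lemma 3 applies to $(A_{\Pi_2},B_{\Pi_2})$ with $e^\pm=O(\log^{3/2}Q/\varepsilon)$. The triangle inequality and $H=h+O(\log Q)$ finish the proof. ∎

**Corollary (Distribution-free AE-SA).** Under secure aggregation alone, $O(Q)$ words per client give expected Area Error $O(1/Q)$ for both curves on every such dataset.

*Proof.* Take $\varepsilon=hQ^2$ in Theorem 1. ∎

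Fewer rounds suffice if logarithmic factors are allowed.

**Theorem 2 (One and two rounds).** There are $\varepsilon$-DDP protocols with $O(Q)$ words per client that have the following guarantees on every dataset containing both classes.

**(a)** With one round,

$$\begin{aligned}
\mathbb E\,\mathrm{AE}_{\rm ROC}&=O\Big(h^{3/2}\Big(\frac1Q+\frac1{\varepsilon n^+}+\frac1{\varepsilon n^-}\Big)\Big),\\
\mathbb E\,\mathrm{AE}_{\rm PR}&=O\Big(h^{3/2}\log Q\,\Big(\frac1Q+\frac1{rQ}+\frac1{\varepsilon n^+}\Big)\Big).
\end{aligned}$$

**(b)** With two rounds, the same ROC bound holds, and

$$\mathbb E\,\mathrm{AE}_{\rm PR}=O\Big(\log Q\,\Big(\frac{h^{3/2}}Q+\frac{h^{3/2}+\log^{3/2}Q}{\varepsilon n^+}\Big)\Big).$$

*Proof.* Assume that $Q\ge h$, since the bounds are otherwise trivial.

(a) For each class and each dyadic depth $0,\dots,h$, use three independent CountSketch rows of width $w=\lceil Q/h\rceil$. In a row, each node adds its mass, multiplied by a public random sign, to a publicly hashed counter. Add $\mathrm{Lap}(3(h+1)/\varepsilon)$ noise to every counter. This uses $O(Q)$ counters and is $\varepsilon$-DDP.

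A row estimates a node by its sign times its counter. The three errors $Z_1,Z_2,Z_3$ are independent and symmetric, with $\mathbb E|Z_i|\le n^\pm/w+O(h/\varepsilon)$. Estimate the node by the median of the three rows. Its error is symmetric, and its square is at most $\sum_{i<j}|Z_iZ_j|$. Thus Lemma 2 applies with $\sigma=O(h(n^\pm/Q+1/\varepsilon))$.

The leaves are the slots, on which $A$ and $B$ are already linear. Apply Lemma 3 with $e^\pm=O(h^{3/2}(n^\pm/Q+1/\varepsilon))$.

(b) Run (a) with budget $\varepsilon/2$, and keep its ROC curve and its estimate $\hat A$. Let $\Pi$ cut at the points $\hat T^{-1}(i/Q)$ for $0<i<Q$, rounded to multiples of $2^{-H}$. Since $\hat T$ is linear on slots, rounding changes its value by at most $1/Q^2$. Every cell therefore has $\hat T$-mass at most $2/Q$. Obtain a new $\hat B$ from $\text{Histogram}(\Pi)$, and output the PR curve of $(\hat A_\Pi,\hat B)$.

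Consider the chain

$$(A,B)\to(\hat A,B)\to(\hat A_\Pi,B_\Pi)\to(\hat A_\Pi,\hat B).$$

The first change costs $O(1/Q+e^+\log Q/n^+)$ by Lemma 3. Now condition on $\hat A$. The second change costs $O(\log Q/Q)$ by Lemma 1 with the constant rate $p=Q/(2\hat A(1))$. The third costs $O(1/Q+\log^{5/2}Q/(\varepsilon\hat A(1)))$ by Lemmas 2 and 3. Finally, $\Pr[\hat A(1)<n^+/2]\le2e^+/n^+$ by Markov's inequality. Summing these contributions proves (b). ∎

## 6 Lower Bounds

The following bounds allow arbitrary randomized client encodings and arbitrary broadcasts. A protocol uses $C$ bits if, given all random coins, its sequence of aggregates takes at most $2^C$ values. This holds whenever each client submits $C$ bits in total.

**Theorem 3 (Optimality).** Let $n^+\le n^-$ be powers of two, let $h\ge2\log_2n^-+4$, and let each client hold one example. Over datasets with these class sizes, the worst-case expected errors satisfy the following.

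**(a)** If a protocol uses $1\le C\le n^+/12$ bits, both errors are $\Omega(1/C)$, for any number of rounds.

**(b)** If that protocol has one round, its ROC error is $\Omega(\min\{1,h/C\})$ and its PR error is $\Omega(\min\{1,h/(rC)\})$.

**(c)** If a protocol is $\varepsilon$-DDP with $\varepsilon\le1$, both errors are $\Omega(\min\{1,1/(\varepsilon n^+)\})$, for any amount of communication.

Here a word has $O(h)$ bits whenever $Q$, $N$ and $1/\varepsilon$ are polynomial in $n^-$. Part (b) then shows that one round with $O(Q)$ words has PR error $\Omega(\min\{1,1/(rQ)\})$, even without differential privacy.

*Proof.* For (a) and (b), we hide random bits in the scores and recover them from the curves. Choose parameters $K$ and $s$ as follows.

- For (a), take $K=s=1$.
- For the ROC bound in (b), take $K=1$ and $s=\lfloor h/2\rfloor$.
- For the PR bound in (b), take $K=1/r$ and $s=\lfloor h/2\rfloor$.

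Let $k\ge1$ be the least power of two exceeding $6C/(Ks)$. Then $k\le\max\{1,12C/(Ks)\}\le n^+$. It suffices to show that the worst-case expected error exceeds $1/(32k)$. Suppose that it does not.

*The datasets.* Starting from the highest score, form $Kk$ consecutive windows of $2^{s+1}$ values. Index them lexicographically by $(d,i)\in[K]\times[k]$. They exclude the lowest score, because $Kk2^{s+1}\le n^-2^{h/2+1}<2^h$. Offsets within a window start at $0$ and increase as the score decreases.

Assign a team of $g$ negative clients to each window, where $g=n^+/k$ for PR and $g=n^-/k$ for ROC. Any remaining negative clients hold the lowest score. Draw independent uniform $s$-bit integers $X_{d,i}$, and give team $(d,i)$ the score at offset $2X_{d,i}+1$ in its window.

For $(d,j)\in[K]\times[s]$, define a dataset $\mathcal D_{d,j}$ as follows. Move every team with first index below $d$ to the lowest score. Let $Y_i$ be the $s$-bit integer consisting of the first $j-1$ bits of $X_{d,i}$, then a one, then zeros. Place $n^+/k$ positive clients at offset $2Y_i$ in window $(d,i)$. They outrank that window's negatives exactly when $Y_i\le X_{d,i}$, that is, when bit $j$ of $X_{d,i}$ is one. Let $W_{d,j}\in\{0,1\}^k$ be the vector of these bits.

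*Decoding.* On $((i-1)/k,i/k)$, the true curve of $\mathcal D_{d,j}$ is one of two known functions, selected by bit $i$ of $W_{d,j}$. For ROC, these are the constants $i/k$ and $(i-1)/k$. For PR at recall $u/k$, the false positive count is $(i-1)g$ or $ig$. The two precisions differ by

$$\frac u{(u+i-1)(u+i)}\ge\frac1{4i}\ge\frac1{4k}\qquad(i-1<u<i).$$

Decode each bit by choosing the candidate nearer to the estimated curve in $L_1$ on its interval. Each wrong bit contributes at least $1/(8k^2)$ to the Area Error. So at most $k/4$ bits are wrong in expectation. By Fano's inequality and concavity of the binary entropy $H_2$, the entropy of $W_{d,j}$ given the estimated curve is at most $kH_2(1/4)\le5k/6$.

*Counting information.* Let $\omega$ denote all public and private coins. These are independent of the $X_{d,i}$. In (a) there is only one dataset, and we let $Z$ be its sequence of aggregates. In (b), let $Z$ be the sum of the negative clients' messages before any team is moved.

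In both cases, the output on $\mathcal D_{d,j}$ is determined by $Z$, $\omega$, and the vectors $W_{<(d,j)}$ that precede $W_{d,j}$ lexicographically. This is immediate in (a). In (b), those vectors reveal the original scores of all moved teams and the scores of all positives. We can therefore subtract the moved clients' original messages from $Z$, add their new messages, and add the positive clients' messages. The result is the aggregate for $\mathcal D_{d,j}$.

The chain rule for mutual information now gives

$$C\ge\sum_{d,j}I\big(W_{d,j};Z\mid\omega,W_{<(d,j)}\big)\ge\frac{Ksk}6 .$$

This contradicts the choice of $k$, and proves (a) and (b).

*Privacy.* For (c), place all positives at the highest score and all negatives at the second highest. Both curves are identically $1$. Form a second dataset by moving $j=\min\{n^+,\lceil1/\varepsilon\rceil\}$ positives to the lowest score. Its ROC curve equals $1-j/n^+$. Its precision is at most $1/2$ on a recall interval of length $j/n^+$. For either curve, the two datasets are thus at area distance at least $j/(2n^+)$.

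The datasets differ by $2j$ additions and removals. Their output laws are therefore within a factor $e^{2j\varepsilon}\le e^4$ of each other. By the triangle inequality, their two expected errors sum to at least $e^{-4}j/(2n^+)$. ∎

## 7 Discussion

**Real-Valued Scores.** Rounding scores in $[0,1]$ to $h$ bits is an instance of binning. If each slot contains at most a $1/Q^2$ fraction of the positives, Lemma 1 bounds both rounding errors by $O(1/Q)$. For the $\ell$-Lipschitz distributions of [1], it suffices to take $h=\lceil\log_2(\ell Q^2)\rceil$. Theorem 1 therefore covers that setting. The constant $\ell$ enters only through an additive $\log\ell$ in the word length and in the numerator of the privacy term.

**Smooth Scores in One Round.** Suppose that the positive distribution is $\ell$-Lipschitz, and run Histogram on $\Theta(Q)$ equal dyadic cells. Lemmas 1–3 give expected PR error

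$$O\Big(\frac{\ell\log Q}Q+\frac{\log^{5/2}Q}{\varepsilon n^+}\Big)$$

for every class ratio and every negative distribution. So the factor $1/r$ can be removed without interaction under the hypothesis of [1]. The obstruction in Theorem 3(b) needs both concentrated scores and imbalance.

**Limitations.** Our guarantees are in expectation. The constants in Partition are large, and we make no claim about its empirical performance. The term $1/Q$ in Theorem 1 is shown to be optimal only up to the word length. We have not proved that the logarithmic factors in the privacy terms, including $h$, are necessary. The noise calibration assumes that all clients contribute their shares and do not reveal them to the server.

## 8 Conclusion

Private federated ROC and PR curves require neither smooth scores nor balanced classes. With $O(Q)$ words per client and a constant number of secure sums, both curves have discretization error $O(1/Q)$. For PR curves on arbitrary imbalanced data, two rounds are necessary and sufficient to reach this rate up to logarithmic factors. It remains open whether two rounds can achieve the bounds of Theorem 1 with no logarithmic loss.
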